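# Near-Optimal Duel and Pull Complexity for Thresholding Bandits with Dueling Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Thresholding Bandit Problem with Dueling Choices (TBP-DC), a learner uses expensive pulls and cheap duels to decide which of $K$ arms have mean above a threshold. The Rank-Search algorithm of Xu, Chen, Singh and Dubrawski (2020) has a duel bound that can exceed their lower bound by an arbitrarily large factor. We give an algorithm, Split-Race (SR), that attains their lower bound up to a logarithmic factor. It also removes a factor $\log K$ from the bound on the number of directly labeled arms, which then depends only on a score gap. We prove that a duel guarantee of this kind forces our number of pulls, up to doubly logarithmic factors. Finally, when duels order the arms by their means, a variant of SR has near-optimal total cost whatever the relative price of a pull.

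## 1 Introduction

Given $K$ arms and a threshold $\tau$, the Thresholding Bandit Problem (TBP; Locatelli et al., 2016) asks which arms have mean at least $\tau$. In crowdsourced classification, for instance, an arm is an item and a pull is one worker's label. Comparing two items is often cheaper than labeling one. Xu et al. (2020) therefore introduced TBP-DC, where the learner may also duel two arms. Duels reveal the order of the arms, and pulls locate the threshold in that order.

Their Rank-Search (RS) algorithm estimates the scores of all undecided arms to a common accuracy, runs a binary search with pulls, and repeats at a finer accuracy. Its duel bound is governed by a quantity $H_{c,2}$, while their lower bound involves a smaller quantity $H_{c,1}$. The ratio of the two is unbounded. They left this gap open and suggested strengthening the lower bound.

We show that, up to a logarithmic factor, the slack is in the upper bound. Suppose the undecided arms form two clusters. The boundary may be hidden in either one, and refining the other is wasteful. SR gives the two clusters equal *budgets* instead of equal *accuracy*. One label from each cluster then either certifies that half of the work was useful, or shrinks an interval containing the boundary by a constant factor.

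**Our contributions.** Theorem 1 improves both bounds in the main theorem of Xu et al. (2020), in the same model. The table omits constants. The notation is defined in Section 2, and $H_{c,1}\le H_{c,2}$ and $\gamma_2\ge\gamma^*$ always hold.

| | Duels | Arms labeled by pulls |
|---|---|---|
| RS | $H_{c,2}\log\frac{K\log(1/\gamma^*)}{\delta}$ | $\log K\cdot\log(1/\gamma^*)$ |
| SR | $H_{c,1}\log\frac{K\log(e/\gamma_2)}{\delta}$ | $\log(2/\gamma_2)$ |

A parameter of SR trades further labels for fewer duels. Theorem 2 gives a priced variant that, when scores are monotone in the means, pays for each arm only the cheaper of its duel and pull complexities, up to logarithmic factors. Section 4 gives examples with polynomial savings. Section 5 gives nearly matching lower bounds, including one showing that economizing on duels itself forces pulls.

**Related Works.** Chen et al. (2014) and Locatelli et al. (2016) study TBP with pulls alone. Karp and Kleinberg (2007) study threshold search when the order of the arms is known. The only follow-up on TBP-DC that we know of is by Narayan and Singh (2022). According to its abstract, which is all we have seen, it adapts RS under an extra assumption linking scores to means. Theorem 1 needs no such assumption.

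Rewards and duels have also been combined for regret minimization (Wang et al., 2025, where an arm-wise minimum of two complexities also appears), for best-arm identification in generalized linear models (Zeng et al., 2026), and for top-$k$ selection (Goldberger and Rudi, 2026). Kane et al. (2017) and Hopkins et al. (2020) use comparisons to learn classifiers from features.

We use several known tools. Borda scores are estimated with random opponents, as in Jamieson et al. (2015) and Heckel et al. (2019). Each cluster is processed by successive elimination (Even-Dar et al., 2006), and single arms are labeled by the routine of Xu et al. (2020). Theorem 2 uses the search-then-verify scheme of Karnin (2016).

## 2 Problem Setup

There are $K\ge3$ arms with means $\mu_i\neq\tau$. Arm $i$ is *positive* if $\mu_i>\tau$ and *negative* otherwise. Either class may be empty. Logarithms are natural, and $C$ and $O(\cdot)$ refer to universal constants.

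**Modes of interactions.** All observations are independent.

- A *pull* of arm $i$ returns an $R$-sub-Gaussian reward with mean $\mu_i$. Write $\Delta_i^l=|\mu_i-\tau|$ and $\Delta^*=\min_i\Delta^l_i$.
- A *duel* of $i$ and $j$ is won by $i$ with probability $M_{ij}=1-M_{ji}$. The *score* of $i$ is $p_i=\frac1{K-1}\sum_{j\ne i}M_{ij}$.

As in Xu et al. (2020), the only link between the two is *separation*: $p_i>p_j$ whenever $i$ is positive and $j$ is negative. We take $R$ large enough that all $\Delta_i^l\le R$, which holds for Bernoulli rewards with $\tau=R=1/2$. In Theorem 1 this convention only absorbs the fact that a label costs at least one pull.

**The fixed-confidence setting.** Fix $\delta\in(0,1/2]$. An algorithm is *$\delta$-correct* if, on every instance, it returns the set of positive arms with probability at least $1-\delta$. It makes $n_{\rm duel}$ duels and $n_{\rm pull}$ pulls.

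### 2.1 Problem Complexity

**Pull complexity.** Let $H_l(n)$ be the sum of the $n$ largest values of $(\Delta_i^l)^{-2}$.

**Duel complexity.** Fix a positive arm $i_u$ of least score and a negative arm $i_l$ of greatest score. Those of the two that exist are the *boundary arms*. Let $b(i)$ be the boundary arm in the class of $i$, and define
$$\Delta_i^c=|p_i-p_{b(i)}|,\qquad H_{c,1}=\sum_{i\notin\{i_u,i_l\}}(\Delta_i^c)^{-2}.$$
By separation,
$$\Delta_i^c\le|p_i-p_b|\quad\text{for every boundary arm }b.\tag{1}$$

For $2\le m<K$, let $\gamma_m$ be the $(m+1)$-th smallest of $\Delta_1^c,\dots,\Delta_K^c$, and set
$$H_c(m)=\sum_{i=1}^K\max\{\Delta_i^c,\gamma_m\}^{-2}.$$
This quantity is nonincreasing in $m$, and $H_c(2)\le3H_{c,1}$.

**Relation to the complexity of RS.** For positive $i$, Xu et al. (2020) use the gap
$$\bar\Delta_i^c=\max_{j\text{ positive}}\min\{p_j-p_{i_l},\,p_i-p_j\},$$
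and the symmetric gap for negative $i$. They set $H_{c,2}=\sum(\bar\Delta_i^c)^{-2}$ and $\gamma^*=\min\bar\Delta_i^c$, both over non-boundary arms. Since $\bar\Delta_i^c\le\Delta_i^c$, we have $H_{c,1}\le H_{c,2}$ and $\gamma_2\ge\gamma^*$.

**Priced complexity.** If a pull costs as much as $\lambda\ge1$ duels, define
$$W_\lambda=\sum_{i=1}^K\min\Big\{\frac1{(\Delta_i^c)^2},\frac{\lambda R^2}{(\Delta_i^l)^2}\Big\},\qquad \kappa=\max_i\frac{\Delta^l_{b(i)}}{\Delta_i^l}.$$
We have $K\le W_\lambda<\infty$. Also $\kappa=1$ whenever scores are strictly increasing in the means, as in the linear, Bradley–Terry–Luce and Thurstone models. Under Massart noise, meaning $\Delta^*=\Omega(R)$, we have $\kappa=O(1)$.

## 3 The Split-Race (SR) Algorithm

### 3.1 Algorithm Description

For each *level* $r\ge0$, let
$$\epsilon_r=\frac14\Big(\frac34\Big)^r,\qquad N_r=\Big\lceil\frac1{2\epsilon_r^2}\log\frac{8K(r+1)^2}{\delta}\Big\rceil.$$

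Each arm keeps its own record of duels against uniformly random other arms. To *request* $(i,r)$ is to extend the record of $i$ to length $N_r$, if it is shorter, and compute the win rate $\hat p_i(r)$ of its first $N_r$ entries. Records are never discarded.

To *label* an arm is to run Algorithm 3 on it with fresh pulls. The $j$-th run uses $\delta'=\delta/(4j^2)$. Labels are stored, so Algorithm 3 runs at most once per arm.

SR works in *epochs*. In epoch $t$ the boundary scores lie within $2\epsilon_t$ of a point $z$. The undecided arms are split at $z$ into two *sides* $U$ and $V$, and SR tests the guess that $U$ is positive and $V$ is negative. It does so by searching for the lowest arms of $U$ and the highest arms of $V$ at equal speed.

**Algorithm 1: Split-Race.** Input: $\delta$ and an integer $2\le m<K$.

```
 1  S ← [K],  z ← 1/2,  σ ← K·N_0
 2  for t = 0, 1, 2, ...
 3      request (i,t) for every i in S
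 4      remove from S each i with p̂_i(t) > z + 3ε_t, declaring it positive,
            and each i with p̂_i(t) < z − 3ε_t, declaring it negative
 5      if |S| ≤ m: label the arms of S, declare them accordingly, and stop
 6      U ← {i in S : p̂_i(t) ≥ z},  V ← S \ U
 7      open the sides Eliminate(U,+1,t) and Eliminate(V,−1,t)
 8      repeat                          (each iteration is a "window")
 9          resume each open side until it closes or has made ⌈σ⌉ duels
                in this window
10          label all survivors of each side that has just closed,
                and one arbitrary survivor of each side that is still open
11          if line 10 found a negative arm in U:
                z ← z + ε_t/2,  σ ← σ/2,  go to the next epoch
12          if line 10 found a positive arm in V:
                z ← z − ε_t/2,  σ ← σ/2,  go to the next epoch
13          if both sides are closed: declare U positive, V negative, and stop
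14          σ ← 2σ
```

**Algorithm 2: Eliminate$(X,\xi,t)$.** The *survivors* are the current set $X_r$. The procedure can be paused immediately after any duel.

```
 1  r ← t+1,  X_r ← X
 2  while |X_r| > m
 3      request (i,r) for every i in X_r
 4      X_{r+1} ← {i in X_r : ξ·p̂_i(r) ≤ min_{j in X_r} ξ·p̂_j(r) + 2ε_r}
 5      r ← r+1
 6  close
```

**Algorithm 3: Figure-Out-Label** (Xu et al., 2020). For $a=0,1,\dots$, pull the arm until there are $2^a$ samples, with average $\hat\mu$. Return the sign of $\hat\mu-\tau$ as soon as
$$|\hat\mu-\tau|>c_a:=R\sqrt{2^{1-a}\log(4(a+1)^2/\delta')}.$$

The budget $\sigma$ carries over between epochs. Doubling it keeps the number of windows logarithmic. Halving it after a wrong guess makes the wasted duels proportional to the useful ones.

### 3.2 Theoretical Analysis

**Theorem 1.** *Suppose $\gamma_m>0$. With probability at least $1-\delta$, SR returns the set of positive arms, labels $n_l\le Cm\log(2/\gamma_m)$ arms, and satisfies*
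$$n_{\rm duel}\le C\,H_c(m)\log\frac{K\log(e/\gamma_m)}{\delta},\qquad n_{\rm pull}\le C\,R^2H_l(n_l)\log\frac{n_l\log(eR/\Delta^*)}{\delta}.$$

**Remark.** Theorem 1 of Xu et al. (2020) has the same form, with $H_{c,2}$, $\gamma^*$ and $n_l=O(\log K\log(1/\gamma^*))$. Taking $m=2$ replaces these by $H_{c,1}$, $\gamma_2$ and $n_l=O(\log(2/\gamma_2))$. Up to constants, neither bound is ever worse. Larger $m$ also covers ties with a boundary arm, where $H_{c,1}=H_{c,2}=\infty$.

When the price $\lambda$ is known, we can run SR on a score that mixes $p_i$ with $\mu_i$ and then verify its answer. Appendix A.2 describes this variant.

**Theorem 2.** *For every $\lambda\ge1$ there is a $\delta$-correct algorithm such that on every instance, with $\bar W=\kappa^2W_\lambda$,*
$$\mathbb E[n_{\rm duel}+\lambda n_{\rm pull}]\le C\,\bar W\Big(\log\frac1\delta+\log\bar W\,\log\log\bar W\Big).$$
*The algorithm does not need to know $\kappa$ or any gap.*

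## 4 Implications of Upper Bounds in Special Cases

Take Bernoulli rewards, $\tau=R=1/2$, constant $\delta$, large even $K$, and $M_{ij}=(1+\mu_i-\mu_j)/2$. Then $p_i-p_j=\frac{K}{2(K-1)}(\mu_i-\mu_j)$.

**Example 1.** Let the means be $\frac13,\frac14,\dots,\frac1{K/2+2}$ and their reflections about $\frac12$. For this instance Xu et al. (2020) state $O(K\log K)$ duels and $O(\log^2K)$ pulls. Here $\Delta^*=1/6$ and $\gamma_2\ge1/24$, so SR with $m=2$ uses $O(K\log K)$ duels and $O(1)$ pulls. This is consistent with the worst-case cost of binary search, because a constant $\gamma_2$ leaves only a constant number of possible positions for the boundary.

**Example 2.** Let two arms have means $\frac12\pm\eta$ with $0<\eta\le0.1$, and split the others evenly between $0.1$ and $0.9$. Every non-boundary arm has $\bar\Delta_i^c=\Theta(\eta)$ and $\Delta_i^c=\Theta(1)$. The duel bound of RS is of order at least $K\eta^{-2}\log K$. SR with $m=2$ uses $O(K\log K)$ duels and labels $O(1)$ arms, for every $\eta$.

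**Example 3.** Space half of the means evenly over $[0,\frac14]$ and half over $[\frac34,1]$. For $j\ge3$ the $j$-th smallest duel gap is $\Theta(j/K)$, so $H_c(m)=\Theta(K^2/m)$. SR uses $O((K^2/m)\log K)$ duels and $O(m\log^2K)$ pulls. At price $\lambda=K$,
$$W_\lambda=\Theta\Big(\sum_{j=1}^K\min\{K^2/j^2,K\}\Big)=\Theta(K^{3/2}).$$
Theorem 2 gives cost $\tilde O(K^{3/2})$. The bound for RS and the cost of pulling every arm are both $\Omega(K^2)$.

## 5 Lower Bounds

In this section rewards have law $\mathcal N(\mu_i,R^2)$, and $\delta\le2^{-8}$.

### 5.1 Instance-Wise Lower Bounds

The first result builds on the arm-wise argument of Xu et al. (2020, Theorem 3). Part (i) is essentially their bound summed over arms. Part (ii) extends their duel bound to algorithms that choose which arms to pull.

**Theorem 3.** *Run a $\delta$-correct algorithm on an instance with all $M_{ij}\in[\frac38,\frac58]$.*

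*(i) For every $\lambda\ge1$, $\ \mathbb E[n_{\rm duel}+\lambda n_{\rm pull}]\ge\frac1{160}W_\lambda\log\frac1\delta$.*

*(ii) Let $s$ be an integer with $1\le s<K/4$. Suppose that with probability at least $3/4$ the algorithm is correct, pulls at most $s$ distinct arms and makes at most $T$ duels. Then $T\ge\frac1{320}H_c(4s)\log\frac1\delta$.*

Suppose $\kappa=O(1)$. By (i), Theorem 2 is then optimal on each such instance within a factor $O(\log W_\lambda\log\log W_\lambda)$. It is optimal within a constant once $\log(1/\delta)\ge\log W_\lambda\log\log W_\lambda$. By (ii), SR with $m=4s$ competes with every algorithm that pulls $s$ arms, losing a logarithmic factor in duels and a logarithmic factor in labeled arms.

### 5.2 Optimality of $n_{\rm duel}$ and $n_{\rm pull}$

We now examine the logarithms in Theorem 1. The factor $\log(K/\delta)$ in $n_{\rm duel}$ cannot be removed. Feige et al. (1994) found the same phenomenon for noisy majority.

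**Proposition 4.** *Let $0<\epsilon\le1/32$, $0<\Delta\le R$ and $K'=K-2$. There is a family of instances, each with $H_{c,1}\le K'/\epsilon^2$ and all $\Delta_i^l=\Delta$, with the following property. If on each of them an algorithm is correct within $T$ duels and $n$ pulls with probability at least $1-\delta$, then*
$$160\,\epsilon^2T+\frac{2\Delta^2}{R^2}\,n\ge\frac{K'}4\log\frac{K'}\delta.$$

The product $m\log(1/\gamma_m)\log(1/\delta)$ in $n_{\rm pull}$ is also nearly necessary. The reason is that an algorithm must rule out a boundary at each scale, with confidence $1-\delta$, before it can afford the duels of the next scale.

**Theorem 5.** *Let $m\ge2$, $A\ge1$, $0<\Delta\le R$, $\beta=1/(80\sqrt{Am})$ and $0<\gamma\le\beta^2$. Put*
$$J=\Big\lfloor\frac{\log(1/\gamma)}{\log(1/\beta)}\Big\rfloor-1,$$
*and let $K\ge(mJ)^2\log(1/\delta)$. Let $\mathcal I$ be the set of $K$-armed instances with $\gamma_m\ge\gamma$ and all $\Delta_i^l=\Delta$. Suppose that on each instance in $\mathcal I$, with probability at least $1-\delta$, an algorithm is correct and makes at most $A\,H_c(m)$ duels. Then on some instance in $\mathcal I$, with probability at least $1/4$,*
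$$n_{\rm pull}\ge\frac{mJ}{300}\cdot\frac{R^2}{\Delta^2}\log\frac1\delta.$$

SR meets the hypothesis with $A=O(\log(K\log(1/\gamma)/\delta))$. For $m=2$, Theorems 1 and 5 therefore identify the worst-case number of pulls under this duel guarantee as $R^2\Delta^{-2}\log(1/\gamma)\log(1/\delta)$, up to doubly logarithmic factors.

## 6 Conclusion

Up to a logarithmic factor, TBP-DC can be solved with $H_{c,1}$ duels while labeling a number of arms that depends only on the gap $\gamma_2$. Two questions remain. One is to close the factor $\log(1/\beta)$ and the lower-order logarithms between Theorems 1 and 5. The other is to find the optimal priced complexity when $\kappa$ is large, where Theorems 2 and 3 do not match.

## A Proofs

### A.1 Proof of Theorem 1

Regard each arm's record as a prefix of an infinite i.i.d. Bernoulli$(p_i)$ sequence drawn in advance.

**Lemma 6.** *With probability at least $1-\delta$, the following hold.*

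*(a) $|\hat p_i(r)-p_i|\le\epsilon_r$ for all $i$ and $r$.*

*(b) Every label is correct, and the $j$-th labeled arm $i$ takes $O\big(R^2(\Delta_i^l)^{-2}\log(j\log(eR/\Delta_i^l)/\delta)\big)$ pulls.*

*Proof.* By Hoeffding's inequality, (a) fails with probability at most $\sum_{i,r}\delta/(4K(r+1)^2)\le\delta/2$.

Condition on the history before a run of Algorithm 3. The probability that $|\hat\mu-\mu_i|>c_a$ at some stage $a$ is at most $\sum_a\delta'/(2(a+1)^2)\le\delta'$. Otherwise the returned sign is correct, and the run ends no later than the first $a$ with $2c_a<\Delta_i^l$. For that $a$,
$$2^a=O\big(R^2(\Delta_i^l)^{-2}\log(\log(eR/\Delta_i^l)/\delta')\big).$$
Finally, $\sum_j\delta/(4j^2)\le\delta/2$. ∎

We work on this event for the rest of the subsection. A window *fails* if it exits at line 11 or 12, and *passes* if it reaches line 14. At most one window does neither, namely the one that stops at line 13. Statements about $U$ have mirror images for $V$.

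**Lemma 7.** *In epoch $t$, suppose $U\ne\emptyset$, and let $j^*$ minimize $p_j$ over $U$. Every set $U_r$ contains $j^*$. For $r\ge t+2$, all scores in $U_r$ lie in $[p_{j^*},p_{j^*}+8\epsilon_r]$. If all arms of some $U_r$ are positive, then all arms of $U$ are positive.*

*Proof.* For $j\in U$ we have $\hat p_{j^*}(r)\le p_j+\epsilon_r\le\hat p_j(r)+2\epsilon_r$, so $j^*$ always survives. If $i\in U_{r+1}$, then
$$p_i\le\hat p_{j^*}(r)+3\epsilon_r\le p_{j^*}+4\epsilon_r\le p_{j^*}+8\epsilon_{r+1}.$$
If $j^*$ is positive, separation makes all of $U$ positive. ∎

**Lemma 8.** *At the start of epoch $t$, every boundary arm $b$ is in $S$ and satisfies $|p_b-z|\le2\epsilon_t$. After line 4, the boundary arms are still in $S$, and every $i\in S$ has $\Delta_i^c\le8\epsilon_{t+1}$. All declarations are correct.*

*Proof.* The first claim holds for $t=0$, since scores lie in $[0,1]$. Assume it for $t$.

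A boundary arm has $|\hat p_b(t)-z|\le3\epsilon_t$, so line 4 keeps it. An arm declared positive in line 4 has $p_i>z+2\epsilon_t$. Its score exceeds that of every boundary arm, so it cannot be negative. Negative declarations are symmetric. A kept arm has $|p_i-z|\le4\epsilon_t$, and hence $\Delta_i^c\le6\epsilon_t=8\epsilon_{t+1}$. The declarations in line 5 are correct by Lemma 6, and those in line 13 by Lemma 7.

Suppose the epoch ends at line 11, with a negative arm $j\in U$. Every boundary arm has $p_b\ge p_j\ge z-\epsilon_t$, so $p_b\in[z-\epsilon_t,z+2\epsilon_t]$. This interval has center $z+\epsilon_t/2$ and radius $\frac32\epsilon_t=2\epsilon_{t+1}$. Line 12 is symmetric. ∎

The next lemma is the main step. In a passed window, one side works only on arms near the boundary, although the algorithm may not know which side this is.

**Lemma 9.** *At the end of a passed window of epoch $t$, there is an open side $X$ with the following property. For every level $r\ge t+2$ that $X$ has reached, the scores in $X_r$ differ by at most $8\epsilon_r$, and $\Delta_i^c\le8\epsilon_r$ for all $i\in X_r$.*

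*Proof.* We first show that some open side contains a boundary arm. At least one side is open. If both are, the claim follows from Lemma 8, since $S=U\cup V$. Suppose only $U$ is open. No window of this epoch has failed, so the final survivors of $V$ are negative. By Lemma 7, $V$ has no positive arm. The labeled survivor of $U$ is positive, so $i_u$ exists, and it must lie in $U$. The case where only $V$ is open is symmetric.

By symmetry, assume $U$ is open and contains a boundary arm $b$. Let $w$ be its labeled survivor. Since $w$ is positive,
$$p_{j^*}\le p_b\le p_w,$$
whether $b=i_u$ or $b=i_l$. The sets $U_r$ are nested, so $w$ belongs to all those reached so far. By Lemma 7, for each such $r\ge t+2$, the interval $[p_{j^*},p_{j^*}+8\epsilon_r]$ contains all scores in $U_r$. In particular it contains $p_w$, and therefore $p_b$. Now apply (1). ∎

**Lemma 10.** *Let $g_1,\dots,g_K\in(0,1]$ and $g=\min_ig_i$. Call a request $(i,r)$ justified if $g_i\le8\epsilon_r$. Suppose that*

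*(a) all requests in line 3 of Algorithm 1 are justified, and*

*(b) at the end of each passed window, some open side has made only justified requests.*

*Then SR stops after $O(\log(2/g))$ epochs and windows, and*
$$n_{\rm duel}=O\Big(\sum_ig_i^{-2}\,\log\frac{K\log(e/g)}\delta\Big).$$

*Proof.* The largest justified level for arm $i$ is $r_i=\lfloor\log_{4/3}(2/g_i)\rfloor$. Let $r^*=\max_ir_i$ and $B=\sum_iN_{r_i}$. Since $\epsilon_{r_i}\ge g_i/8$, the number $B$ satisfies the displayed bound. Records are reused, so justified requests cause at most $B$ duels over the whole run. The initial budget $\sigma_0=KN_0$ satisfies $\sigma_0\le B\le KN_{r^*}$.

The set $S$ is never empty, by Lemma 8. Hence (a) forces $t\le r^*$ in every epoch.

At any moment, let $n_P$ and $n_F$ count the passed and failed windows so far. Let $\Sigma_P$ and $\Sigma_F$ be the sums of their budgets $\sigma$. Each failure ends an epoch, so $n_F\le r^*+1$. A side that is open at the end of a window made $\lceil\sigma\rceil$ duels in that window, so (b) gives $\Sigma_P\le B$.

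The update rules give two expressions for the current budget:
$$0<\sigma=\sigma_0\,2^{n_P-n_F}=\sigma_0+\Sigma_P-\tfrac12\Sigma_F.$$
It follows that $\sigma\le2B$, that $\Sigma_F\le4B$, and that
$$n_P\le n_F+\log_2(2N_{r^*}/N_0)=O(r^*+1).$$
Each window is finite, because $N_r\to\infty$ and so a side that does not close eventually needs new duels. Therefore SR stops.

Line 3 makes at most $B$ duels in total, and a window makes at most $2\sigma+2$. Counting the passed, failed and final windows,
$$n_{\rm duel}\le B+2(B+4B+2B)+2(n_P+n_F+1)=O(B),$$
where we used $r^*+1\le N_{r^*}\le B$. ∎

To prove the theorem, take $g_i=\max\{\Delta_i^c,\gamma_m\}$. Any set of more than $m$ arms contains one with $\Delta_i^c\ge\gamma_m$. So if all arms of such a set have $\Delta_i^c\le8\epsilon_r$, their level-$r$ requests are justified.

Level-0 requests are justified because $8\epsilon_0=2$. If epoch $t$ gets past line 5, then $|S|>m$, and Lemma 8 justifies all level-$(t+1)$ requests for arms of $S$. This covers line 3 of the next epoch and the first level of both sides. The later requests of the side in Lemma 9 are justified because they are made only when $|X_r|>m$.

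Lemma 10 now gives the duel bound and $O(\log(2/\gamma_m))$ epochs and windows. Open sides account for at most two labels per window, closing sides for at most $2m$ per epoch, and line 5 for at most $m$. Hence $n_l=O(m\log(2/\gamma_m))$. The labeled arms are distinct, so summing Lemma 6(b) gives the pull bound. Correctness is part of Lemma 8. ∎

### A.2 Proof of Theorem 2

**A mixed score.** Define
$$v_i=\frac{\mu_i-\tau}{R\sqrt\lambda}\in[-1,1],\qquad q_i=\frac{1+p_i+v_i}3\in[0,1].$$
Let $h_i$ be the least $|v_j|$ in the class of $i$. Then
$$q_i-q_j>(h_i+h_j)/3\quad\text{for positive $i$ and negative $j$}.\tag{2}$$
In particular $q$ satisfies separation. Let $\Delta_i^q$ be the gaps defined from $q$ and its own boundary arms, and put $g_i=\max\{\Delta_i^q,h_i/3\}\in(0,1]$.

For positive $i$, with $i_u$ still denoting the boundary arm for $p$,
$$3\Delta_i^q\ge3(q_i-q_{i_u})=\Delta_i^c+|v_i|-|v_{i_u}|\ge\Delta_i^c+|v_i|-\kappa h_i.$$
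Negative arms are symmetric. Thus $\Delta_i^c+|v_i|\le6\kappa g_i$ for every $i$. Moreover $W_\lambda=\sum_i\max\{\Delta_i^c,|v_i|\}^{-2}$, and the arm $b(i)$ contributes $v_{b(i)}^{-2}\ge\kappa^{-2}v_i^{-2}$ to this sum. Therefore
$$\sum_ig_i^{-2}\le36\bar W,\qquad \frac{\lambda R^2}{(\Delta^*)^2}\le\bar W.\tag{3}$$

**Estimating it.** Give each arm a record of pulls, separate from those of Algorithm 3. Whenever its duel record reaches length $n$, extend its pull record to length $\lfloor8n/\lambda\rfloor$. The total cost of all requests is then at most nine times their number of duels.

Let $\hat v_i(r)$ be the empirical estimate of $v_i$ from the first $\lfloor8N_r/\lambda\rfloor$ pulls, or $0$ if that number is zero. In the latter case $\lambda>8N_r\ge\epsilon_r^{-2}$, so $|v_i|\le\lambda^{-1/2}\le\epsilon_r$. In the former case at least $4N_r/\lambda$ pulls are used, so
$$\Pr[|\hat v_i(r)-v_i|>\epsilon_r]\le2e^{-2N_r\epsilon_r^2}.$$
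Suppose $N_r$ is defined with confidence parameter $\delta_0$. As in Lemma 6, with probability at least $1-\delta_0$ all $\hat p_i(r)$ and $\hat v_i(r)$ are $\epsilon_r$-accurate. Then so is $\hat q_i(r)=(1+\hat p_i(r)+\hat v_i(r))/3$.

**Search.** Run SR with confidence parameter $1/20$, with $\hat q$ in place of $\hat p$, and with three changes.

- Line 5 becomes: if every $i\in S$ has $|\hat v_i(t)|>\epsilon_t$, declare each by the sign of $\hat v_i(t)$ and stop.
- The loop condition of Algorithm 2 becomes: some $i\in X_r$ has $\xi\hat v_i(r-1)\le\epsilon_{r-1}$.
- Survivors of a closing side are not labeled.

With probability at least $1-\frac1{20}-\frac1{40}>0.9$, all estimates are accurate and Lemma 6(b) holds. On this event line 5 declares correctly, and all survivors of a closed side have sign $\xi$. The proofs of Lemmas 7–10 use the original stopping rules only through these two facts, so the lemmas hold with $q$ in place of $p$. We check the hypotheses of Lemma 10 for the $g_i$ above.

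Level-0 requests are justified. Suppose epoch $t$ gets past line 5, and let $i\in S$. Lemma 8 gives $\Delta_i^q\le8\epsilon_{t+1}$. If both classes are nonempty, the two boundary scores for $q$ differ by at most $4\epsilon_t$, so (2) gives $h_i/3\le4\epsilon_t$. If there is only one class, some $j\in S$ has $|v_j|\le2\epsilon_t$, so $h_i\le2\epsilon_t$. In both cases $(i,t+1)$ is justified.

Next take the side in Lemma 9, say $U$, and a level $r\ge t+2$ at which it makes requests. Every $i\in U_r$ has $\Delta_i^q\le8\epsilon_r$, and $U_r$ contains the positive labeled survivor. If $U_r$ also contains a negative arm, then (2) and Lemma 9 give $h_i/3\le8\epsilon_r$ for every $i$. Otherwise the loop condition gives $j\in U_r$ with $0<v_j\le2\epsilon_{r-1}$, so $h_i\le2\epsilon_{r-1}\le8\epsilon_r$ for all $i\in U_r$. Again the requests are justified.

By Lemma 10, (3) and $K\le\bar W$, the requests cost $O(\bar W\log\bar W)$, and there are $O(\log\bar W)$ labels. By Lemma 6(b) and (3), each label costs $O(\bar W\log\log\bar W)$. So with probability at least $0.9$, the search returns the true partition at cost $O(\bar W\log\bar W\log\log\bar W)$.

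**Verification.** Given a proposed partition $(U,V)$ of $[K]$ and a confidence parameter $\delta_0$, start fresh records and request level 0 for all arms. Run the modified Eliminate$(U,+1,0)$ and Eliminate$(V,-1,0)$, and accept if both close.

Assume the estimates are accurate, which has probability at least $1-\delta_0$. By Lemma 7, a wrong partition is never accepted. For the true partition, levels 0 and 1 are justified because $8\epsilon_1>1$. At a level $r\ge2$, Lemma 7 gives $\Delta_i^q\le8\epsilon_r$ for every survivor, and the loop condition gives $h_i\le2\epsilon_{r-1}$. So all requests are justified, and the partition is accepted at cost
$$9\sum_iN_{r_i}=O(\bar W\log(\bar W/\delta_0))$$
or less.

**The algorithm.** In attempt $k=1,2,\dots$, run a fresh search and verify its output with $\delta_0=\delta/(10k^2)$. Abort the attempt if its next query would take its cost above $2^k$. Return the first accepted partition. The probability of a wrong output is at most $\sum_k\delta/(10k^2)\le\delta$.

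Let $\Lambda=\bar W(\log(1/\delta)+\log\bar W\log\log\bar W)$. Attempt $k$ accepts with probability at least $4/5$ whenever $2^k\ge C(\Lambda+\bar W\log k)$. Since $\bar W\log\Lambda=O(\Lambda)$, this holds for all $k\ge k_0$, for some $k_0$ with $2^{k_0}=O(\Lambda)$. The algorithm therefore stops almost surely, and its expected cost is at most
$$2^{k_0+1}+\sum_{j\ge1}2^{k_0+j}5^{-j}=O(\Lambda).\qquad∎$$

### A.3 Proof of Theorem 3

Let $d$ be the Bernoulli KL divergence. Let $D_{ij}$ count the duels between $i$ and $j$, let $D_k=\sum_{j\ne k}D_{kj}$, and let $L_k$ count the pulls of $k$. Note that $\sum_kD_k$ is twice the number of duels.

**Lemma 11** (Kaufmann et al., 2016, Lemma 1). *Run an algorithm up to a stopping time under $(M,\mu)$ and under $(M',\mu')$. Let $E$ be an event on which that time is finite and which is determined by the run up to that time. Then*
$$\sum_{i<j}\mathbb E[D_{ij}]\,d(M_{ij},M'_{ij})+\sum_i\mathbb E[L_i]\frac{(\mu_i-\mu_i')^2}{2R^2}\ge d(\Pr[E],{\Pr}'[E]).$$

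The cited lemma assumes an almost surely finite stopping time. This form follows by truncating the time and passing to the limit. We also use the elementary bounds
$$a\log\frac1{a'}-\log2\le d(a,a')\le\frac{(a-a')^2}{a'(1-a')}.\tag{4}$$
In particular, since $\delta\le2^{-8}$,
$$d(a,a')\ge\tfrac18\log(1/\delta)\quad\text{whenever }a\ge\tfrac14\text{ and }a'\le\delta.\tag{5}$$

Fix a positive arm $k$ and a small $\eta>0$. Following Xu et al. (2020), replace $\mu_k$ by $2\tau-\mu_k$, lower every $M_{kj}$ by $\Delta_k^c+\eta$, and raise $M_{jk}$ accordingly. The score of $k$ becomes $p_{i_u}-\eta$, and all other scores rise by a common amount. The new instance is therefore separated, and $k$ is negative in it. For negative $k$, use the mirror construction.

Since $\Delta_k^c\le1/4$, the new entries lie in $[\frac18-\eta,\frac78+\eta]$. By (4), each changed duel has divergence at most $10(\Delta_k^c+\eta)^2$ for small $\eta$. Let $E$ have probability at least $1/4$ and imply that the output is correct for the original instance. Then $\Pr'[E]\le\delta$. Letting $\eta\to0$ in Lemma 11 gives, when the expectations are finite,
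$$10(\Delta_k^c)^2\,\mathbb E[D_k]+\frac{2(\Delta_k^l)^2}{R^2}\,\mathbb E[L_k]\ge\frac18\log\frac1\delta.\tag{6}$$

(i) We may assume the expected cost is finite. Let $E$ be the event that the output is correct. The left side of (6) is at most
$$20\max\Big\{(\Delta_k^c)^2,\frac{(\Delta_k^l)^2}{\lambda R^2}\Big\}\,\mathbb E[D_k/2+\lambda L_k].$$
Divide by the coefficient and sum over $k$.

(ii) Let $G$ be the event in the hypothesis. Then $\sum_k\Pr[G,\ k\text{ is pulled}]\le s$, so at most $2s$ terms of this sum are $1/2$ or more. For every other arm $k$, the event $E=G\cap\{k\text{ is never pulled}\}$ has probability at least $1/4$.

Halt the run before it first pulls $k$ or exceeds $T$ duels, and apply (6). This gives $\mathbb E[D_k^T]\ge\log(1/\delta)/(80(\Delta_k^c)^2)$, where $D_k^T$ counts the duels involving $k$ among the first $T$. Write $\Delta^c_{(1)}\le\dots\le\Delta^c_{(K)}$ for the sorted gaps. Summing over these arms,
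$$2T\ge\frac{\log(1/\delta)}{80}\sum_{j>2s}(\Delta^c_{(j)})^{-2}.$$
Finally,
$$H_c(4s)=4s(\Delta^c_{(4s+1)})^{-2}+\sum_{j>4s}(\Delta^c_{(j)})^{-2}\le2\sum_{j>2s}(\Delta^c_{(j)})^{-2}.\qquad∎$$

### A.4 Proof of Proposition 4

Here and in Appendix A.5, arms have *strengths* $x_i$ that differ by at most $1/8$, and $M_{ij}=\frac12+x_i-x_j$. Then $p_i-p_j=\frac K{K-1}(x_i-x_j)$. By (4), two such matrices satisfy
$$d(M_{ij},M'_{ij})\le5(M_{ij}-M'_{ij})^2.\tag{7}$$
Positive arms have mean $\tau+\Delta$ and negative arms have mean $\tau-\Delta$.

For $y\in\{\pm1\}^{K'}$, give arm $k\le K'$ strength $2\epsilon y_k$, and give the last two arms strengths $\epsilon$ and $-\epsilon$. An arm is positive exactly when its strength is. Then $H_{c,1}\le K'/\epsilon^2$.

Halt the run before it exceeds $T$ duels or $n$ pulls. Let $E_y$ be the event that it outputs the answer for $y$. Let $y^k$ be $y$ with coordinate $k$ flipped, and put $a_{y,k}=\Pr_{y^k}[E_y]$. Each instance has $\sum_k\Pr_y[E_{y^k}]\le\delta$, so the average of $a_{y,k}$ over $y$ and $k$ is at most $\delta/K'$. Lemma 11, (4) and (7) give
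$$80\epsilon^2\,\mathbb E_y[D_k]+\frac{2\Delta^2}{R^2}\,\mathbb E_y[L_k]\ge\frac12\log\frac1{a_{y,k}}-\log2.$$
Sum over $k$, average over $y$, and apply Jensen's inequality:
$$160\epsilon^2T+\frac{2\Delta^2}{R^2}n\ge K'\Big(\frac12\log\frac{K'}\delta-\log2\Big)\ge\frac{K'}4\log\frac{K'}\delta.\qquad∎$$

### A.5 Proof of Theorem 5

We hide one group of arms at each scale. Averaging over placements of the arms is a standard device; see Simchowitz et al. (2017).

**The instances.** Let $m'=\lfloor m/2\rfloor\ge m/3$. A *placement* $\pi$ chooses disjoint ordered groups $G_1,\dots,G_{J+1}$ of $m'$ arms each. In the instance $P_\pi$, the arms of $G_j$ have strength $-\beta^j$ and all other arms have strength $0$. The negative arms are those of $G_1\cup\dots\cup G_J$.

All arms outside $G_J\cup G_{J+1}$ have gap at least $\beta^{J+1}\ge\gamma$, and $|G_J\cup G_{J+1}|\le m$. Hence $P_\pi\in\mathcal I$. Put
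$$n=\frac{m'JR^2}{100\Delta^2}\log\frac1\delta,\qquad n_0=\frac{4n}{m'J}.$$
Suppose for contradiction that $P_\pi[n_{\rm pull}\le n]\ge3/4$ for every $\pi$.

**Step 1: a rarely pulled arm.** Under each $P_\pi$, with probability at least $1/2$, the algorithm is correct and makes at most $n$ pulls. On this event at most a quarter of the $m'J$ negative arms are pulled more than $n_0$ times.

Draw $\pi$ uniformly. By averaging, there are $j\le J$ and a position in $G_j$ whose occupant $k$ satisfies
$$\mathbb E_\pi P_\pi[\text{correct},\ n_{\rm pull}\le n,\ L_k\le n_0]\ge3/8.$$
Fix a placement of $G_1,\dots,G_j$ for which this inequality holds conditionally. This also fixes $k$. From now on $\mathbb E_\pi$ averages only over the later groups.

Let $T=4AK\beta^{-2j}$. Halt the run if its next query would exceed $T$ duels, $n$ pulls, or $n_0$ pulls of $k$. Let $E$ be the event that the run is halted by the duel limit, or that it stops by itself and declares $k$ negative. The event in the last display implies $E$, so $\mathbb E_\pi P_\pi[E]\ge3/8$.

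**Step 2: the later groups go unnoticed.** Let $Q$ be the instance in which all arms outside $G_1\cup\dots\cup G_j$ are positive with strength $0$, and the first $j$ groups are unchanged. It does not depend on the placement of the later groups.

Let $\phi_i\ge0$ be the strength of $i$ in $Q$ minus its strength in $P_\pi$. Since $K-m'j\ge K/2$, a given arm lies in a given later group with probability at most $m/K$. Hence $\mathbb E_\pi\phi_i^2\le2m\beta^{2j+2}/K$, and the mean of $i$ differs between $Q$ and $P_\pi$ with probability at most $mJ/K$.

By (7), a duel of $i$ and $i'$ has divergence at most $5(\phi_i-\phi_{i'})^2\le5(\phi_i^2+\phi_{i'}^2)$. Apply Lemma 11 with expectations under $Q$, and average over $\pi$:
$$\mathbb E_\pi\,d(Q[E],P_\pi[E])\le T\cdot\frac{20m\beta^{2j+2}}K+n\cdot\frac{mJ}K\cdot\frac{2\Delta^2}{R^2}\le\frac1{80}+\frac1{100}<\frac1{32}.$$
Pinsker's and Jensen's inequalities give $|Q[E]-\mathbb E_\pi P_\pi[E]|\le1/8$. Therefore $Q[E]\ge1/4$.

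**Step 3: flipping $k$.** Obtain $Q'$ from $Q$ by making $k$ positive and raising its strength by $\eta\in(0,\beta^j/2]$. This instance is separated. The arms of gap zero are $k$ and the negative arms of greatest strength, at most $\max\{m',2\}\le m$ in all. Every other gap is at least $\beta^j/2\ge\gamma$.

Thus $Q'\in\mathcal I$, and on $Q'$ we have $A\,H_c(m)\le4AK\beta^{-2j}=T$. The hypothesis on the algorithm gives $Q'[E]\le\delta$. By (5), (7) and Lemma 11,
$$\frac18\log\frac1\delta\le d(Q[E],Q'[E])\le5\eta^2T+\frac{2\Delta^2}{R^2}n_0=5\eta^2T+\frac8{100}\log\frac1\delta.$$
This is false for small $\eta$. So some $P_\pi$ has $n_{\rm pull}>n$ with probability greater than $1/4$. Since $m'\ge m/3$, the theorem follows. ∎
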